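# A Nearly Instance-Optimal Form of $l_{1,\infty}$ Regularization for Distribution-Free Multi-task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The $l_{1,\infty}$ norm was proposed for tasks that share a few features. We show that in distribution-free learning with features in $[-1,1]^d$, it captures nearly all that can be gained from any relation among the tasks. Take $m\ge d^{1/4}$ weight vectors of unit $l_1$ norm, and an oracle that is told these vectors up to order and sign. We give one linear program, built from the $l_{1,\infty}$ and $l_1$ norms and with nothing to tune. Its excess hinge risk is within a factor $O(\log\log d)$ of the oracle's minimax excess risk, whatever the vectors are. We prove that no learner, efficient or not, achieves a factor of smaller order.

We also treat classification with $l_1$ margin $\gamma$. With enough tasks, $l_{1,\infty}$ minimization learns tasks from any unknown class from about $1/\gamma^2$ times the examples per task that a learner knowing the class needs at margin $\gamma/8$. For tasks in a common $k$-dimensional subspace, the number of examples per task is logarithmic in $k$.

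## 1. Introduction

A linear predictor of unit $l_1$ norm on $d$ bounded features can be learned from $n$ examples with excess risk of order $\sqrt{\log d/n}$. Multi-task methods try to do better by exploiting a relation among the tasks. Many relations have been proposed, including shared features, shared subspaces and clusters, each with its own regularizer.

Quattoni et al. (2009) made one such regularizer practical. They gave a fast projection onto the ball of the $l_{1,\infty}$ norm, which adds up the largest magnitude in each row of the parameter matrix. With the hinge loss, they found that it outperforms separate training. This leaves a basic question. How much of the possible benefit of joint training does such a norm obtain, and how much more would one get from knowing the true relation among the tasks?

In this paper we answer the question for learners that must succeed on every distribution of bounded features. We compare against an oracle that knows all the weight vectors, and lacks only their assignment to tasks and their signs. The results are as follows.

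- For weight vectors of unit $l_1$ norm and $m\ge d^{1/4}$ tasks, a sorted form of the $l_{1,\infty}$ norm determines the oracle's minimax excess hinge risk up to a factor $O(\log\log d)$. Regularizing with this norm attains that factor (Theorem 1). The same holds for every $m$ if at most $d^{1/4}$ features are used and the oracle is not told which.
- No learner has a factor of smaller order (Theorem 2).
- For classification with a margin, every class of weight vectors with small shattering dimension is close to one with small $l_{1,\infty}$ norm. With enough tasks, this gives polynomial-time learners whose sample size per task is controlled by the dimension of the unknown class (Theorem 3).

All three rest on one dichotomy. Either the weight vectors lie mostly under a common envelope, whose mass is an $l_{1,\infty}$ norm, or many of them have disjoint parts. In the first case the regularizer succeeds. In the second case even the oracle cannot tell the tasks apart. The comparison is with the oracle's worst case over distributions. On a particular distribution other structure may help more.

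## 2. Previous Work

The projection of Quattoni et al. (2009) takes $O(dm\log dm)$ time, which was recently improved to $O(dm)$ (arXiv:2612.41356). Statistical guarantees for mixed norms under joint sparsity were given by Lounici et al. (2009) and Negahban and Wainwright (2011). Jalali et al. (2010) combined $l_{1,\infty}$ with $l_1$ to handle partial sharing. Baxter (2000), Kakade et al. (2012) and Maurer et al. (2016) bound the risk for a kind of relation that is fixed in advance. We know of no earlier efficient method shown to compete with all relations at once.

The closest result on classification is by Bairaktari et al. (2023). For halfspaces with margin $\gamma$ on $k$ shared coordinates, their polynomial-time algorithm uses $\mathrm{poly}(k/\gamma)$ examples per task. Theorem 3 makes the dependence on $k$ logarithmic and allows any shared subspace. For shared coordinates, a similar logarithmic count appears in prediction with expert advice (Abernethy et al., 2007; Koolen et al., 2012).

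Several ingredients are borrowed. Oracles that know the parameters up to a permutation come from compound decision theory (Robbins, 1951; see also Orlitsky & Suresh, 2015). Our weights follow SLOPE (Bogdan et al., 2015; Bellec et al., 2018). The dichotomy is a finite version of classical facts about subsets of $L_1$ (Kadec & Pełczyński, 1962; Rosenthal, 1970; Pisier, 1986). Lemma 7 adapts the sampling argument of Schapire et al. (1998).

## 3. A Sorted Form of $l_{1,\infty}$ Regularization

We first describe the convex program, then state the comparison with the oracle, and finally discuss projections. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

### 3.1. Constrained Convex Optimization Formulation

Each task $t=1,\dots,m$ has an arbitrary distribution $P_t$ on $[-1,1]^d\times\{\pm1\}$ and $n$ training examples drawn from it. All examples are independent. For a $d\times m$ matrix $W=[w_1,\dots,w_m]$, the hinge risk is

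$$L(W)=\frac1m\sum_t \mathbf E_{P_t}\,(\kappa-y\,w_t\cdot x)_+ ,$$

and $\hat L$ is its empirical version. The risk of nonlinear predictors is defined in the same way. We take $\kappa=1$ except where stated. We call $W$ *normalized* if $\|w_t\|_1=1$ for all $t$.

Let $W^*_{j,1}\ge\dots\ge W^*_{j,m}$ be the sorted magnitudes in row $j$, and put

$$T_r(W)=\sum_j\sum_{t\le r}W^*_{j,t}=\min_{W=B+S}\Big\{r\|B\|_{1,\infty}+\sum_{j,t}|S_{j,t}|\Big\}.$$

Thus $T_1$ is the $l_{1,\infty}$ norm, and each $T_r$ is a norm of the kind used by Jalali et al. (2010). Define

$$h_r=\ln\frac{2em}{r}+\frac{\ln d}{r},\qquad \omega_r=\min\Big\{1,\sqrt{h_r/n}\Big\},\qquad \|W\|_\omega=\frac1m\sum_{j,t}\omega_tW^*_{j,t}.$$

The weights are non-increasing and at least $n^{-1/2}$. So $\|\cdot\|_\omega$ is a non-negative combination of $T_1,\dots,T_m$. Our estimator is

$$\hat W\in\arg\min_W\ \hat L(W)+6\|W\|_\omega\quad\text{s.t.}\quad\|W\|_\omega\le\omega_1. \tag{1}$$

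This is a linear program of polynomial size.

Since $r\ln(2em/r)$ increases on $[1,m]$, we have

$$rh_r\ge h_1,\qquad\text{and}\qquad h_r\le5\ln(2em/r)\ \text{ if } m\ge d^{1/4}. \tag{2}$$

### 3.2. An Application: Competing with an Oracle

Let $\mathcal O(W)$ be the set of matrices obtained from $W$ by permuting columns and changing their signs. The oracle's minimax excess risk is

$$\mathcal R(W)=\inf_{\hat f}\ \sup_{P_1,\dots,P_m}\Big[\mathbf E\,L(\hat f)-\min_{V\in\mathcal O(W)}L(V)\Big].$$

The infimum is over all learners. They may depend on $W$, use the data of all tasks, randomize, and output arbitrary functions. Define $\mathcal R^+(W)\ge\mathcal R(W)$ in the same way, allowing row permutations as well. Let

$$\Lambda=\ln\big(e+\min\{n,\ln d\}\big).$$

**Theorem 1** *Let $W$ be normalized. For all distributions, the estimator (1) satisfies*

$$\mathbf E\,L(\hat W)-L(W)\le7\|W\|_\omega .$$

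*Moreover:*

*(a) if $m\ge d^{1/4}$, then $\|W\|_\omega\le C\Lambda\,\mathcal R(W)$;*

*(b) for every $m$, if $W$ has at most $d^{1/4}$ non-zero rows, then $\|W\|_\omega\le C\Lambda\,\mathcal R^+(W)$.*

The norm is invariant under all these symmetries, so also $\mathcal R(W)\le\mathcal R^+(W)\le7\|W\|_\omega$.

To interpret the theorem, describe a relation among tasks by any class $\mathcal H$ of normalized matrices. Suppose that it does not depend on the order of the tasks, or on which label of a task is called positive. Then $\mathcal H$ contains $\mathcal O(W)$ for each of its members $W$. Hence for $m\ge d^{1/4}$, the single program (1) is within a factor $C\Lambda$ of the minimax excess risk of every such class.

**Theorem 2** *Suppose that $\Lambda$ exceeds a sufficiently large absolute constant, and let $m$ be the power of two with $2m^2\le d<8m^2$. For every learner $\hat f$ there are a normalized $W$ and distributions such that*

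$$\mathbf E\,L(\hat f)-L(W)\ge c\Lambda\,\mathcal R(W).$$

### 3.3. Projections

Projected gradient methods remain available. The Euclidean projection onto a ball of $\|\cdot\|_\omega$ takes $O(dm\log dm)$ time, as for the algorithm of Quattoni et al. (2009). Appendix A gives the details.

## 4. Characterization of the Oracle's Risk

We first bound the risk of (1) by the norm. We then bound each scale of the norm by the risk of the oracle.

### 4.1. The risk of the program

**Lemma 1** *For any $\kappa>0$ and any $W$ whose columns have $l_1$ norm at most 1,*

$$\mathbf E\,L(\hat W)\le L(W)+6\|W\|_\omega+n^{-1/2}.$$

*Proof:* Let $Z=\sup_V\,[L(V)-\hat L(V)-6\|V\|_\omega]$, where $V$ ranges over the feasible set of (1). Since $W$ is feasible,

$$L(\hat W)\le \hat L(\hat W)+6\|\hat W\|_\omega+Z\le\hat L(W)+6\|W\|_\omega+Z .$$

It remains to bound $\mathbf EZ$. We use the contraction inequality with an offset (Meir & Zhang, 2003). For independent uniform signs $\epsilon_i$, 1-Lipschitz functions $\phi_i$ and arbitrary functions $b,\psi_i$, it states that

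$$\mathbf E\sup_V\Big[b(V)+\sum_i\epsilon_i\phi_i(\psi_i(V))\Big]\le\mathbf E\sup_V\Big[b(V)+\sum_i\epsilon_i\psi_i(V)\Big].$$

Let $x_{t,i}$ be the training inputs, and let $G$ have columns $\frac1n\sum_i\epsilon_{t,i}x_{t,i}$. Symmetrization and contraction give

$$\mathbf EZ\le2\,\mathbf E\sup_V\big[\langle G,V\rangle/m-3\|V\|_\omega\big].$$

Put $\Gamma=\max_{j,r}\sum_{t\le r}G^*_{j,t}/(r\omega_r)$. Because $r\omega_r\le\sum_{t\le r}\omega_t$, rearrangement and summation by parts give $\langle G,V\rangle/m\le\Gamma\|V\|_\omega$. Hence $\mathbf EZ\le2\omega_1\mathbf E(\Gamma-3)_+$.

Let $u\ge3$. Ranks with $\omega_r=1$ cannot cause $\Gamma>u$, since $|G_{j,t}|\le1$. For any other rank $r$, there are at most $d\binom mr2^r\le e^{rh_r}$ signed sums of $r$ entries from one row. By Hoeffding's inequality, each exceeds $ur\omega_r$ with probability at most $e^{-u^2rh_r/2}$. Using (2) and $m\le e^{h_1}$, we get

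$$\Pr(\Gamma>u)\le e^{-h_1(u^2/2-2)}.$$

Integrating gives $\mathbf E(\Gamma-3)_+\le e^{-5h_1/2}/(3h_1)$. Since $\omega_1\le\sqrt{h_1/n}$ and $h_1\ge1$, it follows that $\mathbf EZ\le n^{-1/2}$. □

The next lemma relates the sorted norm to $l_{1,\infty}$, and shows that it has few scales.

**Lemma 2** *(a) Suppose that the columns of $W$ have $l_1$ norm at most $\rho$, and $\|W\|_{1,\infty}\le\rho K$ with $K\ge1$. Then*

$$\|W\|_\omega\le C\rho\sqrt{\frac{\ln(2K)+K\ln d/m}{n}} .$$

*The term $K\ln d/m$ can be dropped if $m\ge d^{1/4}$.*

*(b) If $W$ has rank $k$ and columns of $l_1$ norm at most 1, then $\|W\|_{1,\infty}\le k$.*

*(c) If $W$ is normalized, then $\|W\|_\omega\le C\Lambda\max_r\omega_rT_r(W)/m$.*

*Proof:* By Jensen's inequality and $r!\ge(r/e)^r$,

$$\frac1r\sum_{t\le r}\omega_t\le\sqrt{\frac{\ln(2e^2m/r)}{n}}+2\sqrt{\frac{\ln d}{rn}} . \tag{3}$$

If $m\ge d^{1/4}$, then by (2) the left side is also at most $\sqrt5$ times the first term.

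For (a), let $\nu_t=\frac1m\sum_jW^*_{j,t}$ and $r=\max\{1,\lfloor m/K\rfloor\}$. Then $\sum_t\nu_t\le\rho$ and $\nu_t\le\rho/r$. So $\sum_t\omega_t\nu_t$ is at most $\rho$ times the left side of (3). Now use $m/r\le2K$.

For (b), choose $k$ columns that span the largest volume. By Cramer's rule, every column is a combination of them with coefficients in $[-1,1]$. The sum of their absolute values therefore dominates the absolute value of every column, and it has $l_1$ norm at most $k$.

For (c), the maximum is at least $n^{-1/2}$, by taking $r=m$. All entries are at most 1 in magnitude, so by (3) the ranks $t\le m/d^2$ contribute at most $C\sqrt{\ln(2d)}/(d\sqrt n)\le Cn^{-1/2}$. The other ranks satisfy

$$1\le n\omega_t^2\le\min\{n,\ln(2ed^3)\}.$$

They split into $O(\Lambda)$ intervals on which $\omega_t$ varies by a factor of at most 2. An interval ending at rank $r$ contributes at most $2\omega_rT_r(W)/m$. □

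By (b), shared subspaces, shared coordinates and clusters of identical tasks are all cases of a small $l_{1,\infty}$ norm.

### 4.2. Lower bounds for the oracle

Define the *gain* of a predictor $f$ on a task as $\mathbf E[y\bar f(x)]$, where $\bar f$ is $f$ clipped to $[-1,1]$. The hinge risk is at least one minus the gain. Equality holds for linear predictors of unit $l_1$ norm.

In all our constructions $y$ is a uniform sign, $z$ is an independent sign vector, and $x=yUz$ for a known matrix $U$ that may depend on the task. The gain is then $\mathbf E\phi(z)$ for an odd function $\phi$ with $|\phi|\le1$.

We put a prior on the law of $z$, and reveal $z$ for every training example. Let $F$ be the posterior mean density of a fresh $z$ with respect to the uniform measure. Since $\phi$ has mean zero under that measure, the gain given the data is at most

$$\min\{1,\|F-1\|_2\}. \tag{4}$$

For $0\le\beta\le1/2$, let $Q_a$ be the law on $\{\pm1\}^q$ with density $1+\beta z_a$.

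**Lemma 3** *(a) Let $z$ consist of independent blocks. On a known set of tasks, block $l$ has law $Q_{a_l}$ with parameters $q_l,\beta_l$. On the other tasks it is uniform. The indices $a_l$ are independent and uniform, and $N_l$ training examples come from the tasks on which block $l$ has law $Q_{a_l}$. Then on every task, any learner has expected gain at most*

$$\Big(2\sum_l\beta_l^2e^{3N_l\beta_l^2}/q_l\Big)^{1/2}.$$

*(b) Let $q$ tasks have laws $Q_{\sigma(1)},\dots,Q_{\sigma(q)}$, where $\sigma$ is a uniform permutation. Then on every task, any learner has expected gain at most $\beta\,(e^{6n\beta^2}/q)^{1/2}$.*

*Proof:* Let $\ell(b)$ be the likelihood of index $b$ after $N$ draws from $Q_a$. For $b\ne a$,

$$\mathbf E\,\frac{\ell(a)}{\ell(b)}=\Big(\frac{1+\beta^2}{1-\beta^2}\Big)^N\le e^{3N\beta^2}. \tag{5}$$

In (a) the posterior is a product of laws $p_l$. By the inequality between arithmetic and harmonic means,

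$$\mathbf E\|p_l\|_2^2=\mathbf E\,p_l(a_l)\le\frac1{q_l^2}\sum_b\mathbf E\frac{\ell(a_l)}{\ell(b)}\le\frac{e^{3N_l\beta_l^2}}{q_l}.$$

Put $u=\sum_l\beta_l^2\|p_l\|_2^2$. Then $\|F-1\|_2^2\le\prod_l(1+\beta_l^2\|p_l\|_2^2)-1\le e^u-1$. So (4) is at most $\sqrt{2u}$, and Jensen's inequality gives (a).

In (b), consider task 1. Let $\pi$ be the posterior of $\sigma$, and $p$ that of $\sigma(1)$. Write $\sigma^u$ for $\sigma$ with the values at 1 and $u$ exchanged, and put $S(\sigma)=\sum_{u=1}^q\pi(\sigma^u)/\pi(\sigma)$.

Fix $a$. Every permutation equals $\sigma^u$ for exactly one pair $(\sigma,u)$ with $\sigma(1)=a$. Hence $\sum_{\sigma(1)=a}\pi(\sigma)S(\sigma)=1$, and the Cauchy–Schwarz inequality gives $p(a)^2\le\sum_{\sigma(1)=a}\pi(\sigma)/S(\sigma)$. Summing over $a$ and taking expectations,

$$\mathbf E\|p\|_2^2\le\mathbf E\frac1{S(\sigma)}\le\frac1{q^2}\sum_u\mathbf E\frac{\pi(\sigma)}{\pi(\sigma^u)}\le\frac{e^{6n\beta^2}}q .$$

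The last step applies (5) to the samples of tasks 1 and $u$, which are independent given $\sigma$. Finally, $\|F-1\|_2=\beta\|p\|_2$. □

We now embed these problems in an arbitrary matrix.

**Lemma 4** *Let $W$ be normalized and $1\le r\le m$. Put*

$$\beta^2=\min\Big\{\frac14,\frac{\ln\lfloor m/r\rfloor}{12n}\Big\},\qquad\beta'^2=\min\Big\{\frac14,\frac{\ln d}{12rn}\Big\}.$$

*(a) $\mathcal R(W)\ge1/(6\sqrt n)$.*

*(b) $\beta\,T_r(W)/m\le14\,\mathcal R(W)$.*

*(c) If $W$ has $s\le d^{1/4}$ non-zero rows, then $\beta'\,T_r(W)/m\le7\,\mathcal R^+(W)$.*

*Proof:* For (a), let $x=yz\,\mathrm{sign}(w_t)$ on task $t$. Here $z$ is a single sign with mean $\sigma_tb$, where $b=1/(3\sqrt n)$ and the $\sigma_t$ are independent uniform signs. The column $\sigma_tw_t$ has gain $b$. A learner's expected gain is at most $b$ times the total variation distance between the two possible laws of the task's sample. Their relative entropy is $nb\ln\frac{1+b}{1-b}\le1/3$. By Pinsker's inequality the distance is below $1/2$, which proves (a).

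For (b), partition the tasks uniformly at random into $r$ groups of sizes $\lfloor m/r\rfloor$ or $\lceil m/r\rceil$. Two given tasks share a group with probability at most $1/r$. So in each row, the entry of rank $i\le r$ is the first of its group with probability at least $1-(i-1)/r$. These bounds decrease in $i$ and have average at least $1/2$. By Chebyshev's sum inequality, some partition satisfies

$$\sum_{\text{groups }g}\ \sum_j\max_{t\in g}|W_{j,t}|\ge T_r(W)/2 .$$

Fix this partition. Within each group, assign each feature to one column that attains the maximum. Let $u_a$ equal $\mathrm{sign}(w_a)$ on the features assigned to column $a$, and zero elsewhere. The vectors $u_a$ of one group have disjoint supports, and $\sum_{a=1}^mw_a\cdot u_a\ge T_r(W)/2$.

Let $\sigma$ permute each group uniformly and independently. On task $t$ of group $g$, set $x=y\sum_{a\in g}z_au_a$ with $z\sim Q_{\sigma(t)}$. The matrix with columns $w_{\sigma(t)}$ lies in $\mathcal O(W)$ and has average gain at least $\beta T_r(W)/(2m)$. By Lemma 3(b), any learner has expected gain at most $\beta\lfloor m/r\rfloor^{-1/4}\le n^{-1/2}$. Therefore

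$$\mathcal R(W)\ge\beta T_r(W)/(2m)-n^{-1/2},$$

and (b) follows from (a).

For (c), give each non-zero row $j$ its own block of $q=\lfloor d/s\rfloor$ features, and move the row to a uniform position $a_j$ in that block. On task $t$, let this block of $x$ be $y\,\mathrm{sign}(W_{j,t})\,z^{(j)}$. The vector $z^{(j)}$ has law $Q_{a_j}$ with parameter $\beta'$ if $t$ holds one of the $r$ largest magnitudes of row $j$, and is uniform otherwise. Leftover features are zero.

The moved matrix has average gain $\beta'T_r(W)/m$. By Lemma 3(a) with $N_j=rn$, any learner has expected gain at most

$$\beta'\sqrt{2sd^{1/4}/q}\le2\beta'd^{-1/8}\le n^{-1/2}.$$

Again we finish with (a). □

*Proof of Theorem 1:* A normalized matrix has $\|W\|_\omega\ge n^{-1/2}$, so Lemma 1 gives the first claim.

Since $\ln(2em/r)\le\ln\lfloor m/r\rfloor+\ln(4e)$, we have $\omega_r\le C(n^{-1/2}+\beta+\beta')$. By (2), the term $\beta'$ can be dropped when $m\ge d^{1/4}$. Also $T_r(W)\le m$. Lemma 4 therefore bounds $\omega_rT_r(W)/m$ by $C\mathcal R(W)$ in case (a), and by $C\mathcal R^+(W)$ in case (b). Lemma 2(c) completes the proof. □

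## 5. Necessity of the Factor $\Lambda$

We build tasks that are hard at many scales at once for a learner, but not for the oracle.

*Proof of Theorem 2:* Let $I$ be the largest integer with $4^I\le\min\{n,\log_2m\}$. Then $I\ge c\Lambda$. For $l\ge1$ put

$$q_l=2^{4^l},\qquad\alpha_l=\frac{2^{-l}}{1-2^{-I}},\qquad\beta_l^2=\frac{\ln q_l}{6n}.$$

Note that $\beta_l\le1/2$ for $l\le I$. For each $l\le I$, form $q_l$ cells of $m$ features each. This uses at most $2m^2\le d$ features, and the rest are set to zero. Let $g_1,\dots,g_m\in\{\pm1\}^m$ be the columns of a Hadamard matrix.

Given indices $a_{l,t}\le q_l$, let $w_t$ equal $\alpha_lg_t/m$ on cell $(l,a_{l,t})$ for each $l\le I$, and zero elsewhere. The matrix $W$ is normalized.

*The learner.* Draw the indices independently and uniformly. On task $t$, let $x$ equal $yz_{l,b}\,g_t$ on cell $(l,b)$, where block $l$ of $z$ has law $Q_{a_{l,t}}$ with parameter $\beta_l$. The gain of $w_t$ is $\sum_{l\le I}\alpha_l\beta_l\ge I/(3\sqrt n)$.

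The other tasks carry no information about the indices of task $t$. By Lemma 3(a), the learner's expected gain is at most $(2\sum_l\beta_l^2q_l^{-1/2})^{1/2}\le n^{-1/2}$. So for some choice of indices its excess risk is at least $(I/3-1)/\sqrt n$.

*The oracle.* We show that $\mathcal R(W)\le C/\sqrt n$ for every choice of indices. For each task, the oracle minimizes the empirical risk over $\pm w_1,\dots,\pm w_m$. The loss is linear on these vectors. By symmetrization, it suffices to show that for all points $x_1,\dots,x_n$ of the cube,

$$\mathbf E_\epsilon\max_t\Big|n^{-1/2}\sum_i\epsilon_i\,w_t\cdot x_i\Big|\le C. \tag{6}$$

Let $v_{l,t}$ be the part of $w_t$ at level $l$, divided by $\alpha_l$. The $g_t$ are orthogonal, so for $x$ in the cube each cell contributes at most 1 to $\sum_t(v_{l,t}\cdot x)^2$. This sum is therefore at most $q_l$. By convexity, the same bound holds when $v_{l,t}$ is replaced by the part of $w_t$ at levels up to $l$. The rest of $w_t$ has $l_1$ norm at most $2^{-l}$.

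Put $\tau_t^2=\frac1n\sum_i(w_t\cdot x_i)^2\le1$, and let $\tau_k^*$ be the $k$-th largest of the $\tau_t$. For every $l\ge1$, we have shown that

$$\tau^*_k\le\sqrt{q_l/k}+2^{-l}.$$

For $k\ge256$, take the largest $l$ with $q_l^2\le k$. This gives $\tau_k^*\le k^{-1/4}+\sqrt{8/\log_2k}$. Hence $\tau_k^*\le C/\sqrt{\ln(2k)}$ for all $k$. By Hoeffding's inequality, the maximum in (6) exceeds $u$ with probability at most $2\sum_k(2k)^{-cu^2}$. This proves (6).

Comparing the two bounds proves the theorem. □

## 6. Large-Margin Classification

In Theorems 1 and 2 the hinge loss is linear on the comparison matrices. We now turn to separable tasks and classification error.

Let $\mathcal W$ be any subset of the unit $l_1$ ball, unknown to the learner, and let $0<\gamma\le1$. Assume that each task has a vector $w_t\in\mathcal W$ with $y\,w_t\cdot x\ge\gamma$ almost surely. Write $\mathrm{err}(V)$ for the average over tasks of $\Pr(y\,v_t\cdot x\le0)$.

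Let $D$ be the largest number of points of $[-1,1]^d$ on which $\mathcal W$ realizes every labeling with margin $\gamma/8$. At that margin, even a learner that knows $\mathcal W$ needs $\Omega((D-1)/\varepsilon)$ examples per task to reach a small error $\varepsilon$. This is the lower bound of Ehrenfeucht et al. (1989), applied with an independent labeling for each task.

### 6.1. Results

Consider the linear program

$$\min_V\|V\|_{1,\infty}\quad\text{s.t.}\quad\|v_t\|_1\le1,\quad y_{t,i}\,v_t\cdot x_{t,i}\ge\gamma/2\quad\text{for all }t,i. \tag{7}$$

**Theorem 3** *(a) Let $K=\min\{2^{D+8}/\gamma^2,\ \dim\operatorname{span}\mathcal W\}$. With probability at least $1-\delta$, every solution of (7) satisfies*

$$\mathrm{err}(V)\le\frac{C\ln(2n)}{\gamma^2n}\Big(\ln(2K)+\frac{K\ln d}m\Big)+\frac{4\ln(1/\delta)}{mn}.$$

*(b) If $\mathcal W$ is convex and $m\ge d^{1/4}$, then (1) with $\kappa=\gamma/2$ satisfies*

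$$\mathbf E\,\mathrm{err}(\hat W)\le C\sqrt{\frac{D\ln^2(2/\gamma)+\gamma^{-2}\ln(2/\gamma)}n}.$$

Since $K\le d$, part (a) shows that with $m\ge d\ln d$ tasks, $\tilde O((D+1)/(\gamma^2\varepsilon))$ examples per task suffice for every class. For tasks in a common $k$-dimensional subspace and $m\ge k\ln d$, it gives $\tilde O(\log(2k)/(\gamma^2\varepsilon))$. For convex classes and constant error, part (b) turns the factor $\gamma^{-2}$ into an additive term.

### 6.2. Proofs

The first lemma is the dichotomy of the introduction, in a form that holds for every member of the class.

**Lemma 5** *Let $\rho,\eta\in(0,1]$ and let $q$ be a positive integer. At least one of the following holds.*

*(i) Some $\mu\ge0$ with $\|\mu\|_1\le8q/(\rho\eta)$ satisfies $\|(|w|-\mu)_+\|_1\le\rho$ for all $w\in\mathcal W$.*

*(ii) There are $v_1,\dots,v_q\in\mathcal W$ and disjointly supported $u_1,\dots,u_q\in[-1,1]^d$ such that, for all $a$, $v_a\cdot u_a=\rho/2$ and $\sum_{b\ne a}|v_a\cdot u_b|\le\eta$.*

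*Proof:* Start with $\mu=0$. While some $v\in\mathcal W$ has $\|(|v|-\mu)_+\|_1>\rho$, select it and replace $\mu$ by $\max\{\mu,|v|\}$. If this stops after at most $8q/(\rho\eta)$ selections, then (i) holds. Otherwise we obtain $M>8q/(\rho\eta)$ vectors with $\|\max_a|v_a|\|_1>\rho M$.

Assign each feature to one vector that attains the maximum. Each vector receives at most 1 of its own $l_1$ mass, and the total exceeds $\rho M$. So $M'>\rho M/2>4q/\eta$ of the vectors receive more than $\rho/2$. For each of these, let $u_a$ be $\mathrm{sign}(v_a)$ on its assigned features, scaled down so that $v_a\cdot u_a=\rho/2$. By disjointness, $\sum_b|v_a\cdot u_b|\le1$.

Choose $2q$ of these $M'$ indices at random. The expected sum of $|v_a\cdot u_b|$ over ordered pairs of distinct chosen indices is at most $2q\cdot2q/M'<q\eta$. For some choice, then, fewer than $q$ indices violate the bound in (ii). Keep $q$ of the others. □

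Alternative (ii) shatters many points, so the value of $D$ rules it out.

**Lemma 6** *(a) Alternative (ii) is impossible for $\rho=\gamma/2$, $\eta=\gamma/8$ and $q=2^{D+1}$.*

*(b) Let $\mathcal W$ be convex, $i\ge0$, $s=4^i$ and $b=\lfloor D/s\rfloor+1$. Then (ii) is impossible for $\rho=2^{i-1}\gamma$, $\eta=\gamma/64$ and $q=2^b(2s)^4$.*

*Proof:* Suppose that (ii) holds. Given sign vectors $z^1,\dots,z^q\in\{\pm1\}^N$, define the points $x_k=\sum_az^a_ku_a$ for $k\le N$. They lie in the cube, and

$$|v_a\cdot x_k-(\rho/2)z^a_k|\le\eta. \tag{8}$$

For (a), take $N=D+1$ and all sign vectors. By (8), these $D+1$ points are shattered with margin $\gamma/8$, a contradiction.

For (b), take a 4-wise independent family of $(2s)^4$ vectors $g\in\{\pm1\}^s$. Polynomials of degree at most 3 over the field with $2s$ elements provide one. The second and fourth moments give $\mathbf E_g|\lambda\cdot g|\ge\|\lambda\|_2/\sqrt3$ for all $\lambda\in\mathbb R^s$.

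Take $N=bs$, and let the $z^a$ be all vectors $(\pm g,\dots,\pm g)$ with $b$ blocks. For any $\lambda=(\lambda_1,\dots,\lambda_b)\in\mathbb R^N$,

$$\max_a\lambda\cdot z^a\ge\mathbf E_g\sum_l|\lambda_l\cdot g|\ge\|\lambda\|_1/\sqrt{3s}.$$

So the convex hull of the $z^a$ contains $(3s)^{-1/2}[-1,1]^N$. By (8), the corresponding convex combinations of the $v_a$ shatter $N>D$ points with margin

$$\frac\rho{2\sqrt{3s}}-\eta=\frac\gamma{4\sqrt3}-\frac\gamma{64}>\frac\gamma8 ,$$

again a contradiction. □

The last lemma turns a bound on the $l_{1,\infty}$ norm into a fast rate.

**Lemma 7** *Fix $K\ge1$. With probability at least $1-\delta$, the bound of Theorem 3(a) holds for every $V$ that is feasible for (7) and has $\|V\|_{1,\infty}\le K$.*

*Proof:* Let $N=\lceil40K\ln(2n)/\gamma^2\rceil$. A pair consisting of $J\in\{1,\dots,d\}^N$ and $Z\in\{0,\pm1\}^{m\times N}$ defines predictors

$$f_t(x)=\frac KN\sum_{k\le N}Z_{t,k}\,x_{J_k}.$$

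Let $p$ and $\hat p$ be the true and empirical averages of the indicator of $yf_t(x)\le\gamma/4$.

Define a prior $\pi$ under which $J$ is uniform and the entries of $Z$ are independent, taking each non-zero value with probability $1/(4K)$. Independence of the examples gives $\mathbf Ee^{-mn\hat p}\le e^{-mnp/2}$. By Markov's inequality, with probability at least $1-\delta$ all pairs satisfy

$$p\le2\hat p+\frac2{mn}\Big(\ln\frac1{\pi(J,Z)}+\ln\frac1\delta\Big). \tag{9}$$

Given $V$, choose $\mu_j\ge\max_t|V_{j,t}|$ with $\sum_j\mu_j=K$. Draw the $J_k$ independently from $\mu/K$. Independently for each $t$ and $k$, set $Z_{t,k}=\mathrm{sign}(V_{J_k,t})$ with probability $|V_{J_k,t}|/\mu_{J_k}$, and $Z_{t,k}=0$ otherwise. The expected number of non-zero entries is at most $mN/K$. Hence

$$\mathbf E\ln\frac1{\pi(J,Z)}\le N\ln d+\frac{mN}K\ln(4eK).$$

For fixed $t$ and $x$, $f_t(x)$ is an average of $N$ independent terms with mean $v_t\cdot x$, second moment at most $K$ and magnitude at most $K$. By Bernstein's inequality, a deviation of $\gamma/4$ in a given direction has probability at most $e^{-N\gamma^2/(40K)}\le1/(2n)$. Therefore $\mathbf E\hat p\le1/(2n)$ and $\mathbf Ep\ge\mathrm{err}(V)/2$. Averaging (9) over $(J,Z)$ gives the claim. □

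*Proof of Theorem 3:* Write $[W]_\mu$ for the true matrix with row $j$ clipped to $[-\mu_j,\mu_j]$.

For (a), Lemmas 5 and 6(a) give $\mu$ with $\|\mu\|_1\le2^{D+8}/\gamma^2$ such that clipping moves each column by at most $\gamma/2$ in $l_1$ norm. So $[W]_\mu$ is feasible for (7). The matrix $W$ is feasible too, and Lemma 2(b) applies to it. Hence the optimal value is at most $K$, and Lemma 7 gives the bound.

For (b), let $\rho_i=2^{i-1}\gamma$, and let $I$ be the least index with $\rho_I\ge1$. For $0\le i<I$, Lemmas 5 and 6(b) give an envelope $\mu_i$ with residual $\rho_i$. Put $\mu_I=0$ and $\nu_i=\max_{l\ge i}\mu_l$. Then $\|\nu_i\|_1\le2^{D/4^i}(2/\gamma)^C$.

Let $W_i=[W]_{\nu_i}-[W]_{\nu_{i+1}}$. Its columns have $l_1$ norm at most $\rho_{i+1}=2^i\gamma$, and $\|W_i\|_{1,\infty}\le\|\nu_i\|_1$. By Lemma 2(a), the matrix $W'=[W]_{\nu_0}=\sum_{i<I}W_i$ satisfies

$$\|W'\|_\omega\le\frac C{\sqrt n}\sum_{i<I}2^i\gamma\sqrt{\frac D{4^i}+\ln\frac2\gamma}\le\frac C{\sqrt n}\Big(\gamma\sqrt D\,\ln\frac2\gamma+\sqrt{\ln\frac2\gamma}\Big).$$

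The matrix $W'$ has margin $\gamma/2$, so $L(W')=0$ for $\kappa=\gamma/2$. Lemma 1 and the bound $\mathrm{err}\le2L/\gamma$ finish the proof. □

## 7. Conclusion

For normalized linear predictors on bounded features and $m\ge d^{1/4}$ tasks, knowing how the tasks are related improves on a sorted $l_{1,\infty}$ regularizer by at most a factor $O(\log\log d)$ in minimax excess hinge risk. No learner can reduce the order of this factor. In large-margin classification, the same envelope argument bounds the sample size per task by the shattering dimension of the unknown class.

Our oracle does not know the signs of the tasks, and it must handle all distributions on the cube. Whether an efficient method can compete with an oracle that also knows the input distribution is left open.

## A. Appendix: Computation of the Projection

We combine the sweep over one multiplier of Quattoni et al. (2009) with the merging of blocks that Davis (2015) uses for a single sorted norm.

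For a matrix outside the ball, Lagrangian duality shows that the projection applies the proximal map of $\theta\sum_t\omega_tW^*_{j,t}$ to each row $j$. The multiplier $\theta$ is common to all rows, and is chosen so that the result lies on the boundary.

Let a row have sorted magnitudes $a_1\ge\dots\ge a_m$. Its new magnitudes are the positive parts of the slopes of the least concave majorant of $r\mapsto\sum_{t\le r}(a_t-\theta\omega_t)$ (Bogdan et al., 2015). The partial sums of $\omega$ are concave. So a point that lies on or below a chord stays there as $\theta$ grows, and blocks of equal slope can only merge. The value of a block is $\bar a-\theta\bar\omega$, where bars denote averages over the block, and it decreases with $\theta$.

We increase $\theta$ from zero and keep two kinds of events in a heap. Either two adjacent positive blocks meet, or the last positive block of a row reaches zero. Each event removes one positive block and changes $O(1)$ heap entries, so there are at most $dm$ events. Between events the norm is an affine function of $\theta$, whose coefficients can be updated in constant time. We stop when it reaches the radius. Including the sorting, this takes $O(dm\log dm)$ arithmetic operations and $O(dm)$ memory.
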